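# The Price of the Metzler Assumption in Interval Predictive Control of Oscillatory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what it costs to prepare a linear plant for interval prediction, that is, to make its dynamics Metzler by time-invariant linear feedback and coordinates. Disturbances act on all states. First, using a determinant inequality for Metzler matrices, we find the smallest static gain that does this, at a prescribed decay rate, for every controllable lossless single-input plant. Second, for a chain of $n$ masses forced at its free end, we show that the best $H_\infty$ gain among static feedbacks giving a closed loop similar to a Hurwitz Metzler matrix is $5^n$, up to polynomial factors. A simple damper achieves $O(n^4)$. Third, we allow dynamic feedback and $N$ redundant coordinates. If a plant with a normal state matrix and $q$ inputs has $m\ge4q$ undamped modes in one octave, then the width of the interval-arithmetic predictor is at least $\exp(cm^2/(qN))$, up to polynomial factors. An explicit plant shows that this exponent is optimal up to the constant $c$.

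## I. Introduction

Interval predictors enclose the trajectories of an uncertain system at a low computational cost, which makes them attractive for robust Model Predictive Control (MPC). The scheme of Leurent, Efimov and Maillard [1] uses the predictor of [2], which needs a nominal state matrix similar to a Metzler matrix [1, Assumption 4]. Diagonalizability ensures this when the eigenvalues are real, but oscillatory modes can prevent it. The experiment in [1] meets the assumption by moving the eigenvalues with a preliminary feedback.

This remedy is available for every controllable plant, and its dual is standard for interval observers [3]. One may also use redundant coordinates [4], [5], and Zhu, Pati and Yong [6] showed that they give a stable time-invariant interval observer for every detectable linear system. These results establish existence, but do not say how wide the best intervals must be. On the negative side, the Dmitriev–Dynkin theorem [7] bounds the order needed for one given eigenvalue, which feedback can move. Large gains and ill-conditioning are known for prescribed or fast poles [8], [9]. The Metzler assumption prescribes no pole, and it allows slow and complex ones.

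In this work we bound the cost over all choices of feedback and coordinates. In the setting of [1] the cost can be exponential in the dimension, and we find the exact exponent for a mass–spring chain. For general time-invariant designs we obtain a tight trade-off between order and width. In particular, a polynomial width for $p$ states and one input can require order $p^2/\log p$. We know of no earlier lower bound of this kind.

Section II states the problem. Section III gives two determinant inequalities, which are applied in Section IV to the setting of [1]. Section V treats redundant coordinates and dynamic feedback, and contains the main result. Section VI gives a numerical illustration.

## Notation

For a vector, $|x|$ is the Euclidean norm. For a matrix, $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, $A^+=\max\{A,0\}$, $A^-=A^+-A$, and $|A|=A^++A^-$. Order relations are elementwise, except for $\succ$. We write $\chi_A(s)=\det(sI-A)$, $\mathbf 1$ for the all-ones vector, and $e_k$ for the basis vectors. Eigenvalues are counted with multiplicity. A Metzler matrix has nonnegative off-diagonal entries. If $M$ is Metzler and Hurwitz, then $e^{Mt}\ge0$ for $t\ge0$ and $(-M)^{-1}\ge0$.

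## II. Problem Statement

Consider the nominal plant
$$\dot x=Ax+Bu+\omega,\qquad \underline\omega\le\omega\le\overline\omega,\tag{1}$$
with $x\in\mathbb R^p$, $u\in\mathbb R^q$ and $1\le q\le p$.

**Definition 1.** A *design of order $N$* consists of a Hurwitz Metzler matrix $M\in\mathbb R^{N\times N}$ and real matrices $G,H,U$ such that
$$GH=I_p,\qquad (GM-AG-BU)M^kH=0\quad\forall k\ge0.\tag{2}$$

Under (2), the system $\dot z=Mz+H(Bv+\omega)$, $z(0)=Hx(0)$, generates the solution $x=Gz$ of (1) for $u=Uz+v$. Here $Uz$ is the preliminary feedback and $v$ is the input left to the MPC. The definition covers the following cases.

- **The setting of [1].** If $M=Z^{-1}(A+BK)Z$, take $G=Z$, $H=Z^{-1}$, $U=KZ$.
- **Dynamic feedback and redundant coordinates.** Let $u=Kx+K_cx_c+v$ be a linear feedback with $x_c(0)=0$ and closed-loop matrix $F$. If $EF=ME$ with $E$ injective, take $H=E[I\;0]^\top$, $G=[I\;0]E^\dagger$, $U=[K\;K_c]E^\dagger$.

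The associated interval predictor is
$$\begin{aligned}
\dot{\underline z}&=M\underline z+HBv+H^+\underline\omega-H^-\overline\omega,&\underline x&=G^+\underline z-G^-\overline z,\\
\dot{\overline z}&=M\overline z+HBv+H^+\overline\omega-H^-\underline\omega,&\overline x&=G^+\overline z-G^-\underline z.
\end{aligned}$$
For constant disturbance bounds, $\overline x-\underline x$ tends to $|G|(-M)^{-1}|H|(\overline\omega-\underline\omega)$, whatever $v$ is. We therefore define the *width* of the design as
$$W=\big\|\,|G|(-M)^{-1}|H|\,\big\|.$$

The parametric terms of the predictor in [1, Proposition 3] only add a nonnegative forcing to the equation for $\overline z-\underline z$. Lower bounds on $W$ thus apply to that predictor for every choice of its control gains.

### A. Problem

Our aim is to determine how small $W$ can be for a given order. For a static feedback with Hurwitz $F=A+BK$, we also consider the true closed-loop gain
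$$\gamma(F)=\sup_{\operatorname{Re}s\ge0}\|(sI-F)^{-1}\|.$$
Since $|G(sI-M)^{-1}H|\le|G|(-M)^{-1}|H|$ for $\operatorname{Re}s\ge0$, every design based on this feedback has $W\ge\gamma(F)$.

## III. Determinant Inequalities

For symmetric matrices, the next bound is Minkowski's inequality, or a form of the Ostrowski–Taussky inequality [10]. Known constraints on the characteristic polynomial of an M-matrix include [11], [12]. We have not found this one among them.

**Proposition 1.** *Let $M\in\mathbb R^{p\times p}$ be Metzler and Hurwitz. Then for all $\nu\in\mathbb R$,*
$$|\chi_M(i\nu)|^{2/p}\ge\chi_M(0)^{2/p}+\nu^2.\tag{3}$$
*Moreover, if $\operatorname{Re}s>0$ and $\operatorname{Im}s\neq0$, then with $\rho=|s|^2/\operatorname{Re}s$ and $b=\operatorname{Re}s/\rho$,*
$$|\chi_M(s)|^{2/p}\ge(1-b)\chi_M(0)^{2/p}+b\,\chi_M(\rho)^{2/p}.\tag{4}$$

*Proof.* Write $-M=\operatorname{diag}(a_k)-E$, where $a_k>0$ and $E\ge0$ has zero diagonal. For $t\ge0$ put
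$$d_k=\sqrt{a_k^2+t},\qquad C_t=\operatorname{diag}(d_k)-E,\qquad T=\operatorname{diag}(d_k)^{-1}E.$$
As $M$ is Hurwitz and Metzler, $T$ has spectral radius below one, and
$$-\log\det(I-T)=\sum_{l\ge1}\frac{\operatorname{tr}T^l}{l}.\tag{5}$$
At $t=\nu^2$, the matrix $\operatorname{diag}(a_k+i\nu)^{-1}E$ has elementwise modulus $T$. Comparing the two series gives Ostrowski's bound [13],
$$|\chi_M(i\nu)|\ge\det C_{\nu^2}.$$

The series (5) is a sum of nonnegative weights of closed walks. Let $g_k=[(I-T)^{-1}]_{kk}$. By Cramer's rule, $\log g_k$ is the part of this sum due to the walks that visit $k$. Since $T$ has zero diagonal, each closed walk of positive weight visits at least two vertices. Hence $\prod_kg_k\ge\det(I-T)^{-2}$. The arithmetic–geometric mean inequality now gives
$$\frac{d}{dt}\log\det C_t=\frac12\sum_k\frac{g_k}{d_k^2}\ge\frac p2(\det C_t)^{-2/p}.$$
Thus $\frac{d}{dt}(\det C_t)^{2/p}\ge1$, and integration over $[0,\nu^2]$ proves (3).

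For (4), note that $M'=\rho(\rho I-M)^{-1}-I$ is Metzler and Hurwitz. With $\nu=\operatorname{Re}s/\operatorname{Im}s$ we have $s=i\nu\rho/(1+i\nu)$ and $b=\nu^2/(1+\nu^2)$. Also
$$\chi_{M'}(i\nu)=(1+i\nu)^p\,\frac{\chi_M(s)}{\chi_M(\rho)},\qquad \chi_{M'}(0)=\frac{\chi_M(0)}{\chi_M(\rho)}.$$
So (4) is (3) applied to $M'$. ∎

The second inequality limits the effect of a feedback with few inputs.

**Proposition 2.** *Let $A,F\in\mathbb C^{k\times k}$, $\operatorname{rank}(F-A)\le q\le k$, and $f=\chi_F/\chi_A$. If $\chi_A(s)\chi_A(r)\chi_F(r)\ne0$, then*
$$\left|\frac{f(s)}{f(r)}\right|^{1/q}\le\big(1+|s-r|\,\|(rI-F)^{-1}\|\big)\,\|rI-A\|\,\|(sI-A)^{-1}\|.$$

*Proof.* The ratio $f(s)/f(r)$ is the determinant of
$$X=(sI-F)(rI-F)^{-1}(rI-A)(sI-A)^{-1}.$$
We have
$$X-I=(s-r)\big[(rI-F)^{-1}-(rI-A)^{-1}\big](rI-A)(sI-A)^{-1},$$
which has rank at most $q$. So at least $k-q$ eigenvalues of $X$ equal one, and $|\det X|\le\|X\|^q$. Finally, $(sI-F)(rI-F)^{-1}=I+(s-r)(rI-F)^{-1}$. ∎

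## IV. Static Feedback and Square Coordinates

This section is set in the framework of [1].

**Assumption 1.** The matrix $F=A+BK$ is similar to a Hurwitz Metzler matrix.

### A. The smallest gain

For lossless plants, the freedom to use complex poles brings no saving in gain.

**Theorem 1.** *Let $A=-A^\top$, $q=1$, $(A,B)$ be controllable, and $\alpha>0$. Among the gains that satisfy Assumption 1 and place the spectrum of $F$ in $\{\operatorname{Re}s\le-\alpha\}$, the Euclidean norm is minimized by*
$$K_\alpha=-h^\top(A+\alpha I)^p,\qquad h^\top=e_p^\top[B\;AB\;\cdots\;A^{p-1}B]^{-1},$$
*which places all poles at $-\alpha$.*

*Proof.* Ackermann's formula gives $K=-h^\top\chi_F(A)$. Let $w_j$ be orthonormal eigenvectors of $A$, with eigenvalues $i\nu_j$. Since $\chi_F(0)\ge\alpha^p$, (3) yields
$$|K|^2=\sum_j|h^\top w_j|^2|\chi_F(i\nu_j)|^2\ge\sum_j|h^\top w_j|^2(\alpha^2+\nu_j^2)^p=|K_\alpha|^2.$$
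The Jordan form of $A+BK_\alpha$ is Metzler, so $K_\alpha$ is admissible. ∎

### B. The mass–spring chain

Let $p=2n$, and let the only nonzero entries of $A$ be
$$A_{k+1,k}=1,\qquad A_{k,k+1}=-1,\qquad 1\le k<p.\tag{6}$$
This is a chain of $n$ unit masses and $n$ unit springs attached to a wall. Its states are the velocities and the spring compressions. The input matrix $B=e_1$ is a force on the free end.

The eigenvalues of $A$ are $2i\cos\frac{\pi j}{p+1}$, $1\le j\le p$. Also $\chi_A=P_p$, where $P_0=1$, $P_1=s$ and $P_{k+1}=sP_k+P_{k-1}$. With $\beta_\pm=(s\pm\sqrt{s^2+4})/2$,
$$P_k(s)=\sum_{j=0}^k\beta_+^j\beta_-^{k-j},\qquad |P_k(s)|\le(k+1)\max|\beta_\pm|^k.\tag{7}$$

**Theorem 2.** *Let $A$ be given by (6).*

1. *For every $B\in\mathbb R^{p\times q}$ and every $K$ satisfying Assumption 1, there is a real $r\ge0$ with*
$$\gamma(F)\ge\|(rI-F)^{-1}\|\ge\Gamma:=\frac{5^{n/q}}{280p^7}-1.$$
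2. *For $B=e_1$, the gain $K_1$ of Theorem 1 satisfies Assumption 1 and gives $\gamma(F)\le15p^35^n$.*
3. *For $B=e_1$, the damper $K=-e_1^\top$ gives a Hurwitz $F$ with $\gamma(F)\le6p^4$.*

*Proof.* *1)* Take $s=p^{-2}+2i$ in (4). Then $\rho=4p^2+p^{-2}$, $b\le p^{-4}$ and $b\rho^2=4+p^{-4}$. Hence $1-b+b\rho^2\ge5$.

Put $f=\chi_F/\chi_A$, and let $r\in\{0,\rho\}$ be the point where $f$ is smaller. Since $\chi_A(0)=1$ and $\chi_A(\rho)\ge\rho^p$,
$$|\chi_F(s)|^{2/p}\ge(1-b)f(0)^{2/p}+b\rho^2f(\rho)^{2/p}\ge5f(r)^{2/p}.$$
At this $s$ we have $|s|\le2+p^{-2}$ and $|s^2+4|^{1/2}\le2p^{-1}+p^{-2}$. So $|\beta_\pm|\le1+2/p$, and (7) gives $|\chi_A(s)|\le e^2(p+1)$. Therefore
$$|f(s)/f(r)|\ge\frac{5^n}{e^2(p+1)}.$$
Apply Proposition 2 with $|s-r|\le5p^2$, $\|rI-A\|\le5p^2$ and $\|(sI-A)^{-1}\|\le p^2$. This yields
$$\frac{5^{n/q}}{e^2(p+1)}\le25p^6\big(1+\|(rI-F)^{-1}\|\big),$$
and the claim follows from $p+1\le3p/2$.

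*2)* The controllability matrix is unit upper triangular, so $h=e_p$ and $|K_1|\le\|A+I\|^p\le5^n$.

By (7), $|\chi_A(s)|\le(p+1)|1+s|^p$ on the imaginary axis. By the maximum principle, this holds for $\operatorname{Re}s\ge0$. On the line $\operatorname{Re}s=-1/p$, the symmetry $|\chi_A(s)|=|\chi_A(-\bar s)|$ then gives
$$\left|\frac{\chi_A(s)}{\chi_F(s)}\right|\le(p+1)\Big(\frac{p+1}{p-1}\Big)^p\le9(p+1).$$
On the same line, $R=(sI-A)^{-1}$ has norm at most $p$, and
$$(sI-F)^{-1}=R+\frac{\chi_A(s)}{\chi_F(s)}RBK_1R.$$
The maximum principle on $\operatorname{Re}s\ge-1/p$ gives $\gamma(F)\le p+9p^2(p+1)5^n\le15p^35^n$.

*3)* Let $(i\nu I-F)x=y$ with $\nu$ real. Then $|x_1|^2=\operatorname{Re}x^*y\le|x||y|$ and $(i\nu I-A)x=y'$, where $y'=y-x_1e_1$.

If $|\nu|\ge2$, then $\|(i\nu I-A)^{-1}\|\le p^2$. If $|\nu|\le2$, solving row by row gives
$$x_{k+1}=P_k(-i\nu)x_1+\sum_{j=1}^kP_{k-j}(-i\nu)y'_j,$$
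where all the coefficients have modulus at most $p$ by (7). In both cases,
$$|x|\le2p^2|x_1|+p^2|y|\le\tfrac12|x|+(2p^4+p^2)|y|.$$
So $|x|\le6p^4|y|$. In particular, $F$ has no imaginary eigenvalue. As $F+F^\top$ is negative semidefinite, $F$ is Hurwitz, and the maximum principle concludes the proof. ∎

Thus the plant is easy to control robustly, and the factor $5^n$ is due to Assumption 1 alone. The same factor limits the parametric uncertainty that the method can tolerate.

**Corollary 1.** *In Theorem 2(1), suppose $\Gamma>0$. Then changing one entry of $A$ by a real number of modulus at most $p/\Gamma$ gives $F$ a nonnegative eigenvalue. If the admissible models include this one, no predictor enclosing the trajectories from a box with nonempty interior can converge to zero for $\omega=0$, whatever input $v$ it applies.*

*Proof.* Some entry $g=[(rI-F)^{-1}]_{kj}$ has $|g|\ge\Gamma/p$. Then $F+g^{-1}e_je_k^\top$ has the eigenvalue $r$. Take two initial states that differ by a corresponding eigenvector. Under a common $v$, their difference is multiplied by $e^{rt}$ and does not decay. ∎

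In that situation the matrix inequalities of [1, Theorem 1] are infeasible, so the terminal controller required by [1, Assumption 5] does not exist.

## V. Redundant Coordinates and Dynamic Feedback

For general designs the proof has three parts. We extract from $M$ a compression that is a rank-$q$ perturbation of the oscillatory part of the plant. The Metzler structure forces many of its eigenvalues away from the plant's frequencies. Moving that many eigenvalues with $q$ inputs then requires a large condition number.

### A. Compressions of a Metzler matrix

A compression of a Metzler matrix need not be Metzler, so we work with quadratic forms. The following auxiliary estimate is in the spirit of [7]. Its last step is the classical comparison between the arguments of eigenvalues and the phases of a form [14].

**Proposition 3.** *Let $-L\in\mathbb R^{N\times N}$ be Metzler, and let $\xi>0$ satisfy $L\xi>0$ and $L^\top\xi>0$. Then $L+L^\top\succ0$. Moreover, for every complex $V$ with $V^*V=I$ and every integer $\ell\ge1$, at most $16N/\ell$ eigenvalues $\lambda$ of $V^*LV$ satisfy $\arg\lambda\le-\frac\pi2+\frac1{4\ell}$.*

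*Proof.* Define nonnegative weights on the vertices $0,\dots,N$ by $w_{jj}=0$ and, for distinct $j,k\ge1$,
$$w_{jk}=-\xi_jL_{jk}\xi_k,\qquad w_{j0}=\xi_j(L\xi)_j,\qquad w_{0j}=\xi_j(L^\top\xi)_j.$$
Inflow equals outflow at every vertex, so $w$ is a circulation. For $y\in\mathbb C^N$ put $f_j=y_j/\xi_j$ and $f_0=0$. Then
$$y^*Ly=Q_w(f):=\sum_{j,k}w_{jk}\bar f_j(f_j-f_k),\qquad \operatorname{Re}Q_w(f)=\tfrac12\sum_{j,k}w_{jk}|f_j-f_k|^2.$$
This proves $L+L^\top\succ0$.

*Short cycles.* Repeatedly subtract from $w$ the largest possible multiple of a directed cycle of length at most $\ell$. Each subtraction removes an edge, so the process stops at a circulation $w'$ with no such cycle. On one subtracted cycle with unit weight, let $d_j$ be the successive differences of $f$. They sum to zero, so the form $Q$ of that cycle satisfies
$$|Q|=\Big|\sum_{j<k}\bar d_jd_k\Big|\le\frac\ell2\sum_j|d_j|^2=\ell\operatorname{Re}Q.$$

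*The remainder.* If $w'\ne0$, work on its support, and put $\mu_j=\sum_kw'_{jk}$ and $P_{jk}=w'_{jk}/\mu_j$. The stochastic matrix $P$ preserves $\mu$, so it is a contraction in the $\mu$-weighted norm. Since $Q_{w'}(f)=\langle f,f-Pf\rangle_\mu$,
$$\|f-Pf\|_\mu^2\le2\operatorname{Re}Q_{w'}(f).$$
A walk of fewer than $\ell$ steps visits no vertex twice. So all entries of $\bar P=\ell^{-1}\sum_{t<\ell}P^t$ are at most $1/\ell$. Its squared Hilbert–Schmidt norm is therefore
$$\sum_{j,k}\frac{\mu_j\bar P_{jk}^2}{\mu_k}\le\frac1\ell\sum_k\frac{\sum_j\mu_j\bar P_{jk}}{\mu_k}\le\frac{N+1}{\ell}.$$
Hence $\|\bar Pf\|_\mu\le\frac12\|f\|_\mu$ on a subspace of codimension at most $8N/\ell$. On this subspace,
$$\|f\|_\mu\le2\|f-\bar Pf\|_\mu\le\ell\|f-Pf\|_\mu,$$
and so $|Q_{w'}|\le2\ell\operatorname{Re}Q_{w'}$. Adding back the short cycles gives $|y^*Ly|\le2\ell\operatorname{Re}y^*Ly$. Thus, for nonzero $y$ in a subspace of codimension at most $8N/\ell$,
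$$|\arg y^*Ly|\le\frac\pi2-\frac1{2\ell}.\tag{8}$$

*Eigenvalues.* By passing to an invariant subspace of $V^*LV$, we may assume that all its eigenvalues $\lambda_1,\dots,\lambda_k$ lie in the stated sector. Write $V^*LV=S-iT$ with $S\succ0$ and $T$ Hermitian. Let $\tan\psi_j$, $|\psi_j|<\pi/2$, be the eigenvalues of $S^{-1}T$. By (8) and the min–max principle, at most $8N/\ell$ of the $\psi_j$ exceed $\frac\pi2-\frac1{2\ell}$.

For $t\in[0,1]$, the matrix $((1-t)I+tS)^{-1}(S-iT)$ has its spectrum in the open right half-plane, and its determinant has constant argument. By continuity, $\sum_j\psi_j=-\sum_j\arg\lambda_j$. Consequently
$$\frac{k}{4\ell}\ge\sum_j\Big(\frac\pi2-\psi_j\Big)\ge\frac{k-8N/\ell}{2\ell},$$
which gives $k\le16N/\ell$. ∎

### B. The trade-off between order and width

Fix an order $N$ and put $c=2^{-15}$.

**Assumption 2.** The matrix $A$ is normal. For some $\Omega>0$, it has $m\ge4q$ eigenvalues with
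$$\Omega\le\operatorname{Im}\lambda\le2\Omega,\qquad|\operatorname{Re}\lambda|\le\zeta\Omega,\qquad\text{where }\zeta=cm/N.$$

Undamped modes meet the last condition for every $N$. Our main result is the following.

**Theorem 3.** *Under Assumption 2, for every $B\in\mathbb R^{p\times q}$, every design of order $N$ satisfies*
$$\Omega W\ge\frac{\zeta^2}{p}\exp\Big(\frac{c\,m^2}{qN}\Big).$$

*Proof.* Rescaling time preserves $\Omega W$, so let $\Omega=2$. Put $\ell=\lceil64N/m\rceil$ and $\tau=1/(24\ell)$. Since $N\ge p\ge m$, we have $21\zeta\le\tau\le10^{-3}$. The $m$ eigenvalues lie in the rectangle
$$\mathcal R=\{s:|\operatorname{Re}s|\le\tau/2,\ |\operatorname{Im}s-3|\le1\}.$$

*1) Balancing.* Let $L=\tau I-M$. For $\epsilon>0$, define the positive vectors
$$a=L^{-1}(|H|\mathbf 1+\epsilon\mathbf 1),\qquad b=L^{-\top}(|G|^\top\mathbf 1+\epsilon\mathbf 1).$$
We have $0\le L^{-2}=\int_0^\infty te^{-\tau t}e^{Mt}dt\le(e\tau)^{-1}(-M)^{-1}$. Hence $b^\top a\le pW/\tau$ for small $\epsilon$.

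Change the coordinates by $z_j\mapsto\sqrt{b_j/a_j}\,z_j$. This preserves (2), $W$ and the Metzler property. In the new coordinates, the vector $\xi_j=\sqrt{a_jb_j}$ satisfies $L\xi>|H|\mathbf 1$ and $L^\top\xi>|G|^\top\mathbf 1$. So Proposition 3 applies to $L$. Moreover, $|L^{-1}H|\mathbf 1\le\xi$ and $|GL^{-1}|^\top\mathbf 1\le\xi$, which gives
$$\|L^{-1}H\|\le|\xi|,\qquad\|GL^{-1}\|\le|\xi|,\qquad|\xi|^2\le pW/\tau.\tag{9}$$

*2) Reduction to a static perturbation.* Let $\mathcal V$ be the complex span of the columns of all $M^kH$. It is invariant under $M$ and $L^{-1}$. By (2), $(\tau I-A)G=GL+BU$ on $\mathcal V$. Applying this twice,
$$(\tau I-A)^2GL^{-2}H=I+BUL^{-1}H+(\tau I-A)BUL^{-2}H.\tag{10}$$

As $A$ is normal, there is $Y\in\mathbb C^{m\times p}$ with $YY^*=I$ and $YA=\Lambda Y$, where $\Lambda$ is diagonal and holds the $m$ eigenvalues. Let $g:\mathcal V\to\mathbb C^m$ be the restriction of $YGL^{-1}$. Then
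$$gM-\Lambda g=YBUL^{-1}\quad\text{on }\mathcal V.\tag{11}$$
By (10), the matrix $(\tau I-\Lambda)^2g\,L^{-1}HY^*$ is the identity on a subspace of dimension $k=m-2q\ge m/2$. Since $\|\tau I-\Lambda\|\le5$, (9) shows that the $k$ largest singular values of $g$ lie in $[1/(25|\xi|),|\xi|]$.

Collect these values in a diagonal matrix $\Sigma$, whose condition number is at most $\kappa=25pW/\tau$. Let $V$ and $O$ hold the corresponding right and left singular vectors. Then $gV=O\Sigma$, and $O^*g=\Sigma V^*$ on $\mathcal V$. Define
$$F=\Sigma V^*MV\Sigma^{-1},\qquad\Lambda'=O^*\Lambda O.$$
By (11), $\operatorname{rank}(F-\Lambda')\le q$. The numerical range of $\Lambda'$ lies in $\mathcal R$. At $r=\frac32+3i$, the inequality $L+L^\top\succ0$ gives $\|(rI-V^*MV)^{-1}\|\le1$, and so
$$\|(rI-F)^{-1}\|\le\kappa.\tag{12}$$

*3) Many eigenvalues have moved.* Let $\mathcal E_t$ be the open ellipse centered at $3i$, with horizontal semi-axis $2\sinh t$ and vertical semi-axis $2\cosh t$. If $\lambda\in\mathcal E_{2\tau}$ is an eigenvalue of $F$, then $\tau-\lambda$ is an eigenvalue of $V^*LV$. Its real part lies in $(0,5.1\tau]$ and its imaginary part is at most $-0.95$. Its argument is therefore at most $-\frac\pi2+6\tau=-\frac\pi2+\frac1{4\ell}$.

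By Proposition 3 there are at most $16N/\ell\le m/4$ such eigenvalues. Hence at least $m/4$ eigenvalues of $F$ lie outside $\mathcal E_{2\tau}$.

*4) The cost of moving them.* We count zeros of the perturbation determinant $f=\chi_F/\chi_{\Lambda'}$, as is done in non-selfadjoint spectral theory [15]. The map $s(\eta)=3i+\eta^{-1}-\eta$ sends $\{0<|\eta|\le e^{-t}\}$ bijectively onto the complement of $\mathcal E_t$, and $s(1/2)=r$. The ellipse $\mathcal E_\tau$ contains the $\tau/2$-neighborhood of $\mathcal R$.

So $\varphi(\eta)=f(s(e^{-\tau}\eta))$ is holomorphic on the closed unit disc, with $\varphi(0)=1$. It has at least $m/4$ zeros $\eta_j$ with $|\eta_j|\le e^{-\tau}$. At $\eta_0=e^\tau/2\le0.6$, each of their Blaschke factors satisfies
$$\left|\frac{\eta_0-\eta_j}{1-\bar\eta_j\eta_0}\right|\le\frac{\eta_0+|\eta_j|}{1+\eta_0|\eta_j|}\le1-\frac{1-|\eta_j|}4\le1-\frac\tau5.$$
Dividing $\varphi$ by these factors and using the maximum principle gives
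$$\max_{s\in\partial\mathcal E_\tau}|f(s)/f(r)|\ge e^{m\tau/20}.$$

On $\partial\mathcal E_\tau$ we have $|s-r|\le4$ and $\|(sI-\Lambda')^{-1}\|\le2/\tau$. Also $\|rI-\Lambda'\|\le2$. Proposition 2, (12) and $\kappa\ge1$ now yield
$$e^{m\tau/(20q)}\le\frac{4(1+4\kappa)}\tau\le\frac{500\,pW}{\tau^2}.$$
Since $\Omega=2$ and $\tau\ge21\zeta$, this implies $\Omega W\ge\zeta^2p^{-1}e^{\zeta m/q}$. ∎

The exponent in Theorem 3 cannot be improved beyond its constant. Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and consider the first $n$ modes of a string:
$$A=\operatorname{diag}(J,2J,\dots,nJ),\qquad B=(1,0,\dots,1,0)^\top.\tag{13}$$

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ with the following property. Let the plant be the direct sum of $q$ copies of (13), with $n\ge8$ and $p=2nq$. For $N\ge p$, the infimum $W^*(N)$ of the widths of designs of order at most $N$ satisfies*
$$\frac{c_1}{N^2}\exp\Big(\frac{c_1p^2}{qN}\Big)\le W^*(N)\le c_2\,p^3\exp\Big(\frac{c_2p^2}{qN}\Big).$$
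*The upper bound is achieved with static feedback.*

*Proof.* The lower bound is Theorem 3 with $\Omega=n/2$ and $m\ge p/4$.

For the upper bound it suffices to treat $q=1$, since each copy can be given order $\lfloor N/q\rfloor\ge\max\{2n,N/(2q)\}$. In a unitary eigenbasis, $A=\operatorname{diag}(\lambda_j)$ with $\lambda_j=ij$, $0<|j|\le n$, and $B$ is a multiple of $\mathbf 1$.

Let a real gain $K$ place the poles of $F=A+BK$ at distinct points $\mu_k$ outside the spectrum of $A$. The eigenvectors of $F$ are the columns of the Cauchy matrix $Z_{jk}=1/(\mu_k-\lambda_j)$. The classical formula for its inverse gives
$$|(Z^{-1})_{kj}|=\frac{|\chi_A(\mu_k)|\,|\chi_F(\lambda_j)|}{|\mu_k-\lambda_j|\,|\chi_F'(\mu_k)|\,|\chi_A'(\lambda_j)|}.\tag{14}$$
For both choices of poles below, $Z$ corresponds to a real matrix in the original basis, because conjugate poles have conjugate eigenvectors.

*Case $2n\le N<3n$.* Take $\mu_k=-k$ for $1\le k\le p$, and $M=\operatorname{diag}(\mu_k)$. Then $1\le|\mu_k-\lambda_j|\le2p$. Both derivatives in (14) have modulus at least $(p-1)!/2^{p-1}$. Hence
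$$W\le\|Z\|_F\|Z^{-1}\|_F=e^{O(p)}=e^{O(p^2/N)}.$$

*Case $N\ge3n$.* Put $\ell=\lfloor N/n\rfloor\ge3$ and $\delta=1+n\tan(\pi/\ell)\le1+7n^2/N$. Take $\mu_k=\lambda_k-\delta$, so that $F=Z(A-\delta I)Z^{-1}$. Both $|\chi_A(\mu_k)/\chi_F'(\mu_k)|$ and $|\chi_F(\lambda_j)/\chi_A'(\lambda_j)|$ are at most
$$\delta\prod_{l\ge1}\Big(1+\frac{\delta^2}{l^2}\Big)=\frac{\sinh\pi\delta}{\pi}\le\delta e^{\pi\delta}.$$
Since $|\mu_k-\lambda_j|\ge\delta$, we obtain
$$\|Z\|\,\|Z^{-1}\|\le p^2e^{2\pi\delta}.\tag{15}$$

We realize each pair of poles by a regular polygon, as in [4], [6]. With $\Pi$ the cyclic shift on $\mathbb R^\ell$, let
$$M=\operatorname{diag}(M_1,\dots,M_n),\qquad M_k=\frac{k\,(\Pi-\cos(2\pi/\ell)I)}{\sin(2\pi/\ell)}-\delta I.$$
Each $M_k$ is normal and Metzler. Its eigenvalues include $-\delta\pm ik$, and their real parts are at most $-\delta+k\tan(\pi/\ell)\le-1$. Thus $\|M^{-1}\|\le1$, and $ME=E(A-\delta I)$ for a real $E$ with orthonormal columns.

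The matrices $H=EZ^{-1}$, $G=ZE^\top$ and $U=KG$ satisfy (2), because $MH=HF$. This design has order $n\ell\le N$, and
$$W\le\|G\|_F\|H\|_F\le p^3e^{2\pi\delta}\le e^{2\pi}p^3e^{11p^2/N}.\qquad∎$$

For one input, the least order that gives a width polynomial in $p$ is therefore $\Theta(p^2/\log p)$ for this plant. Three remarks clarify the scope of the result.

*Signed dynamics.* The construction of [6] allows a non-Metzler matrix $Q$. Write $Q=Q^\uparrow-Q^\downarrow$, where $Q^\downarrow$ is the negative part of its off-diagonal entries, and suppose that $Q^\uparrow+Q^\downarrow$ is Hurwitz. Then
$$M=\begin{bmatrix}Q^\uparrow&Q^\downarrow\\Q^\downarrow&Q^\uparrow\end{bmatrix},$$
with input matrix $\begin{bmatrix}H^+\\H^-\end{bmatrix}$ and output matrices $[G\;\,{-G}]$ and $[U\;\,{-U}]$, is a design of twice the order and the same interval width. So Theorem 3 covers these predictors as well.

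*Observers.* Transposition preserves $W$ and the Metzler property. The lower bounds therefore also hold for the interval-arithmetic width of observers built on a time-invariant Luenberger observer with $q$ outputs.

*Time invariance is essential.* Take $\delta=1$ in (15), and use the rotating coordinates $z=e^{-At}Z^{-1}x$ of Mazenc and Bernard [16]. Then $\dot z=-z+e^{-At}Z^{-1}(Bv+\omega)$. This gives a predictor of order $p$ with asymptotic width at most $e^{2\pi}p^3|\overline\omega-\underline\omega|$. For $q=1$, every time-invariant design of that order has width $e^{\Omega(p)}$.

## VI. Numerical Illustration

The constants in Theorems 2–4 were not optimized, and those lower bounds are informative only in large dimension. Theorem 1 is exact, and it shows the effect in small dimension.

For the chain (6) with $B=e_1$, letting $\alpha\to0$ gives $|K|^2\ge|e_p^\top A^p|^2$ for every gain satisfying Assumption 1. The right side counts the closed walks of length $2p$ from an end of a path with $p$ vertices. These are all the Dyck paths of that length except the tallest one. Hence
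$$|K|^2\ge\frac1{p+1}\binom{2p}{p}-1.$$

With ten masses, every admissible gain has norm above $8\cdot10^4$. With twenty masses, its norm is above $5\cdot10^{10}$. The damper of Theorem 2 has norm one in both cases.

## Conclusion

For a mass–spring chain forced at one end, meeting the Metzler assumption of [1] by static feedback makes the best closed-loop gain $5^n$, up to polynomial factors. For normal plants with $m\ge4q$ undamped modes in one octave, dynamic feedback and redundant coordinates can only trade width against order, with an exponent $m^2/(qN)$ that is sharp in the worst case up to a constant. The best value of that constant remains open. These limits concern linear time-invariant designs with disturbances on all states, and time-varying coordinates can avoid them.
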